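# The Limits of Percentile Optimization for Multi-Class Queueing Systems with Model Ambiguity: Hardness and a Tight Threshold

Claude

*Autonomous unpublished manuscript*

Bren and Saghafian (2018) control a preemptive single-server clearing system with unknown exponential service rates by minimizing a percentile of its expected discounted holding cost. We determine how well this objective can be approximated when the distribution over priors is unrestricted. For every fixed rational discount rate and optimism level $\epsilon<1$, we prove three results. (1) Approximation within any factor below $\pi/2$ is NP-hard when this distribution is given by a sampling circuit. For an explicit list of scenarios, it is impossible in polynomial time unless FPT = W[1]. (2) On some instances, all mixtures of policies that are Bayes-optimal for product priors lose a factor arbitrarily close to $\pi/2$. This contradicts the structure theorem of that paper. (3) A sharing rule that uses no data attains $\pi/2$. Without preemption, the same complexity assumptions exclude every constant factor. The lower bounds use many single-customer classes, unequal holding costs, and ambiguity that is correlated across classes.

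*Key words:* Model Ambiguity, Percentile Optimization, Hardness of Approximation

## 1. Introduction

A manager who does not know the service rates of a queue can place a prior on them and learn while serving. If the prior is also in doubt, the manager can treat it as random and minimize a percentile of the resulting expected cost. Bren and Saghafian (2018), henceforth BS, develop this approach for multi-class queues. Their Theorem 2 asserts that a percentile-optimal policy can always be obtained by randomizing among the Bayes-optimal policies of one suitable prior. They use this structure to design a priority heuristic, which they test numerically.

Two questions follow. How good a guarantee can any efficient replacement for the heuristic have? And is anything lost by restricting attention to Bayes-optimal policies?

Both answers come from a feature of the BS model. Each prior makes the classes independent, but the distribution over priors need not. Serving a cheap class can therefore reveal the rates of expensive ones. A controller who updates a product prior never uses this information. We show that a controller who wants to use it faces a hard decoding problem in choosing which classes to serve.

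Our main result is that, under standard complexity assumptions, no efficient controller guarantees a factor below $\pi/2$. This holds even if the ambiguity is the empirical distribution of a finite list of rate vectors. The policy class of BS has the same lower bound without any complexity assumption.

Both bounds are tight: serving customers at random, in proportion to their holding costs, attains $\pi/2$ at every discount rate. In the worst case, efficient learning thus guarantees no more than ignoring the data.

Section 2 reviews related work and Section 3 defines the model. Sections 4 and 5 give the two lower bounds, and Section 6 gives the matching guarantee. Section 7 treats non-preemptive service, and Section 8 concludes. Proofs appear in the Appendix.

## 2. Literature Review

With known rates, geometric service times and linear holding costs, priority in decreasing order of $c_i\mu_i$ minimizes expected cost, with or without discounting (Buyukkoc et al. 1985). Marbán et al. (2012) analyze priority rules for two classes whose rates have independent priors.

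Without discounting, round robin and its weighted version are within a factor 2 of a scheduler who knows all service times (Motwani et al. 1994, Kim and Chwa 2003). The closest work on exponential jobs is Merlis et al. (2023). They show that rules which ignore job types cannot improve on round robin, whose ratio tends to 2. They also give instances in which ordering by known means has ratio about 1.274. The value $\pi/2\approx 2/1.274$ is therefore already implicit in their examples, and our Lemma 1 is a concentrated version of this gap. Our lower bounds concern a different controller, who knows the full joint distribution and is compared with an optimal policy having the same information.

General partially observed control problems and percentile MDPs are intractable (Papadimitriou and Tsitsiklis 1987, Delage and Mannor 2010). Moseley et al. (2026) prove hardness results for stochastic jobs on parallel machines. We know of no earlier approximation threshold for the BS model.

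Several of our tools are borrowed. Chawla et al. (2020) observe that correlated observations can encode the right action in Pandora's box problems. We use the linear secret sharing of Karchmer and Wigderson (1993). Hirahara (2022) uses secret sharing to prove hardness of learning, and Koch et al. (2024) connect decision-tree learning to decoding. The short scenario lists come from small-bias spaces (Naor and Naor 1993, Alon et al. 1992) and the Fourier bound for decision trees of Kushilevitz and Mansour (1993). The upper bound starts from classical homogeneous kernels (Hardy et al. 1952, Chapter IX). Discounting requires a further inequality with a boundary term.

## 3. The Clearing System with Parameter Ambiguity

### 3.1. Costs and Policies

Class $i\in\{1,\dots,n\}$ starts with $X_i$ customers and has holding cost $c_i>0$. Its unknown rate $\mu_i$ lies in a finite set $\mathcal M_i\subset(0,\infty)$. There are no arrivals.

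As in BS, we uniformize at a rate $\psi$ exceeding every candidate service rate. In each period the server makes one *attempt* on a customer, who leaves with probability $\mu_i/\psi$. Let $W_t$ be the total holding cost rate at the start of period $t$. For a discount rate $\alpha\ge0$ and $\beta=\psi/(\psi+\alpha)$, a policy $\sigma$ costs

$$J^\sigma(\mu)=\mathrm E\sum_{t\ge0}\frac{\beta^tW_t}{\psi+\alpha}.$$

Policies are non-idling and may be randomized and history-dependent. We write $J^*(\mu)=\min_\sigma J^\sigma(\mu)$ for the cost of the $c\mu$ rule.

### 3.2. The Percentile Objective

A belief $b=(b_1,\dots,b_n)\in\mathcal B$ consists of a distribution on each $\mathcal M_i$. The non-robust cost is

$$V^\sigma(b)=\sum_\mu J^\sigma(\mu)\prod_i b_i(\mu_i).\tag{1}$$

A policy minimizing (1) is *Bayes-optimal* for $b$. For a random belief $B$ with law $\mathbb P_B$ and $\epsilon\in[0,1)$, put

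$$Y^\sigma=\inf\{y:\mathbb P_B(V^\sigma(B)\le y)\ge1-\epsilon\},\qquad Y=\inf_\sigma Y^\sigma.$$

A policy may depend on $\mathbb P_B$ and may start from a prior of its own choosing. It observes neither $B$ nor $\mu$.

A *scenario* is a belief concentrated on one rate vector. We say that $\mathbb P_B$ is in *list form* if it is uniform on an explicit list of scenarios. It is in *circuit form* if a given Boolean circuit produces its scenarios from uniform random bits. Except in the non-preemptive results, $\rho=\pi/2$.

## 4. Limits of Efficient Policies under the Percentile Objective

**Theorem 1 (Hardness of Approximation).** *Fix rational $\alpha\ge0$ and $\epsilon\in[0,1)$, and let $\delta\in(0,1/2)$. Given an instance with one customer per class and a number $K'$, consider distinguishing $Y\le K'$ from $Y>(\rho-\delta)K'$.*

*(i) In circuit form, this problem is NP-hard.*

*(ii) In list form, it has no polynomial-time algorithm unless FPT = W[1].*

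The gap in our instances holds for every admissible $\psi$, so more frequent observation does not remove it.

The theorem also constrains controllers that never estimate $Y$. Call a randomized controller *efficient* if it chooses each action in time polynomial in the lengths of the instance and the history.

**Corollary 1 (Efficient Controllers).** *With parameters as in Theorem 1, suppose an efficient controller always satisfies $Y^\sigma\le(\rho-\delta)Y$. If it does so in circuit form, then NP $\subseteq$ BPP. If it does so in list form, then every problem in W[1] has a randomized fixed-parameter algorithm.*

The construction has two parts. Primary customers carry almost all of the cost, and signal customers carry information about the primary rates.

### 4.1. Primary Customers

Consider $N$ single-customer classes, each with holding cost $1/N$. Let $W^P_t$ be their total holding cost rate at the start of period $t$. For constants $T,K>0$, define

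$$C=\sum_{0\le t<\psi T}\frac{\beta^tW^P_{t+N}}{\psi+\alpha},\qquad L=\Big(1-\frac{C}{\rho K}\Big)^+\in[0,1].\tag{2}$$

The variable $C$ is at most the realized cost, and $L$ measures its shortfall from $\rho K$. The shift by $N$ will absorb tie-breaking in Section 5.

A *blind* policy serves only primary customers and sees only the outcomes of its own attempts. It may randomize and idle.

**Lemma 1 (Primary Block).** *Let $\alpha\ge0$ and $\eta\in(0,1)$. There are integers $N,\ell$, positive rationals $T,K,\psi_0$, and rational rate vectors $\mu(z)$, $z\in\{0,1\}^\ell$, with the following properties. All rates are below $\psi_0$, and no two classes share a candidate rate. For every $\psi\ge\psi_0$:*

*(i) $J^*(\mu(z))\le K$ for every $z$.*

*(ii) If $z$ is uniform, every blind policy has $\mathrm EL\le\eta$.*

### 4.2. Signal Customers

Let $a_1,\dots,a_M,v\in\mathbb F_2^d$, and let $k\ge1$ be an integer. For $r=(r_1,\dots,r_\ell)\in(\mathbb F_2^d)^\ell$, put

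$$z_i=\langle v,r_i\rangle,\qquad y_{ij}=\langle a_j,r_i\rangle .$$

In scenario $r$, the primary rates are $\mu(z)$. For each $(i,j)$, add two single-customer classes $(i,j,0)$ and $(i,j,1)$ with a small holding cost $\kappa$. Class $(i,j,y_{ij})$ has a large rate $H$, and its partner has rate 1.

Reading one bit $y_{ij}$ takes time of order $1/H$. If $v$ is a short sum of the $a_j$, a few readings reveal $z$. Otherwise the server cannot read enough bits in time.

Call a multiset of binary vectors *$\zeta$-biased* if every nontrivial character $r\mapsto(-1)^{\langle x,r\rangle}$ has mean at most $\zeta$ in absolute value on it.

**Proposition 1 (Decoding Gap).** *For rational $\eta\in(0,1)$, there are integers $A,\gamma$ depending only on $\alpha,\eta$, and an efficiently computable rational $\kappa>0$, such that the following hold for $H=Ak$ and all $\psi>H$.*

*(i) If $v$ is a sum of at most $k$ of the $a_j$, one deterministic policy costs at most $(1+\eta)K$ in every scenario.*

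*(ii) Suppose $v$ is not a sum of at most $\gamma k$ of the $a_j$, and $r$ is uniform on an $\eta2^{-\ell-\gamma k}$-biased multiset. Then every policy has $\mathrm EL\le3\eta$.*

Since $\mathrm EC\ge\rho K(1-\mathrm EL)$, the same reduction proves Theorem 1 for expected cost under a correlated prior.

## 5. Limits of Bayes-Optimal Policies

An E$c\mu$ policy starts from some $b\in\mathcal B$ and serves a class with the largest posterior mean of $c_i\mu_i$. We allow ties to be broken using the entire history.

**Theorem 2 (Loss from Product Priors).** *Let $\alpha\ge0$, $\epsilon\in[0,1)$ and $\delta\in(0,1/2)$. There is an instance in list form, with one customer per class, such that for every admissible $\psi$:*

*(i) The Bayes-optimal policies for each $b\in\mathcal B$ are exactly the E$c\mu$ policies started from $b$.*

*(ii) Every mixture $\sigma$ of such policies, even over different priors, satisfies $Y^\sigma>(\rho-\delta)Y$.*

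Theorem 2 of BS therefore fails as stated in the working paper. Its accompanying discussion treats the cost of a policy as linear in the belief. However, (1) is only affine in each $b_i$ separately.

The better policy in our example is a deterministic function of the queue lengths and the current belief, so it is admissible in the sense of BS. Their heuristic is an E$c\mu$ policy, so part (ii) applies to it whenever it is defined.

**Remark 1.** For $\epsilon\in(0,1)$, the list in Theorem 2 can be replaced by a distribution with a strictly positive density on $\mathcal B$.

## 6. A Matching Guarantee

The *proportional sharing* policy PS picks, in each period, one of the customers present with probability proportional to that customer's holding cost. It is a randomized form of weighted round robin.

**Theorem 3 (Discounted Guarantee).** *For all queue lengths, holding costs and rates, all $\alpha\ge0$, and all admissible $\psi$,*

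$$J^{\rm PS}(\mu)\le\rho\,J^*(\mu).$$

*Consequently, $Y^{\rm PS}\le\rho Y$ for every $\mathbb P_B$ and every $\epsilon\in[0,1)$.*

Thus the constant in Corollary 1 cannot be raised. In list form, the $(1-\epsilon)$-quantile $Q$ of $J^*(\mu)$ is computable in polynomial time and satisfies $Q\le Y\le\rho Q$. Hence Theorem 1(ii) is also tight.

The proof represents both discounted costs by deterministic curves. It compares their integrals up to every horizon by the following inequality.

**Lemma 2 (Finite-Horizon Inequality).** *Take finitely many $m_j\ge0$ and $\theta_j>0$, and let $\lambda\ge0$. Put*

$$w(s)=\lambda+\sum_jm_je^{-\theta_js},\qquad K_m=\frac12\sum_{i,j}\frac{m_im_j}{\max(\theta_i,\theta_j)}.$$

*For every finite $s_0>0$,*

$$\int_0^{s_0}w^2\le\rho\Big(K_m+\lambda\int_0^{s_0}w\Big).$$

## 7. Systems without Preemption

The hospital application of BS does not interrupt service. Imposing this restriction on the clearing system removes every constant guarantee.

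**Theorem 4 (Non-Preemptive Hardness).** *Suppose that a customer, once started, must be served until departure. Then Theorem 1 and Corollary 1 hold with any fixed constant greater than 1 in place of $\rho-\delta$.*

## 8. Conclusion

Under standard complexity assumptions, $\pi/2$ is the best worst-case guarantee for efficient percentile control of the preemptive BS clearing system. Stronger guarantees require restrictions on the instance.

Our examples suggest three such restrictions: long queues in every class, comparable holding costs, and a log-concave $\mathbb P_B$. We do not determine the threshold in those cases. In particular, our results do not conflict with the good performance that BS report for a few classes under uniform or truncated normal ambiguity.

## Appendix: Proofs

### A.1. Proof of Lemma 1

*Step 1: The rate profile.* For independent positive $\theta,\theta'$ with law $\nu$, put

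$$w(s)=\mathrm Ee^{-\theta s},\qquad \chi(s)=\int_0^sw,\qquad K_0=\tfrac12\,\mathrm E\frac1{\max(\theta,\theta')}.$$

Then $\int_0^\infty w^2=\mathrm E[1/(\theta+\theta')]$. If $\nu$ has density proportional to $\theta^{-1/2}$ on $[1,e^\Lambda]$, the substitution $\theta=e^x$ gives

$$\frac{\int_0^\infty w^2}{K_0}=\frac{\iint_{[0,\Lambda]^2}\big(2\cosh\frac{x-y}2\big)^{-1}dx\,dy}{\iint_{[0,\Lambda]^2}\frac12e^{-|x-y|/2}\,dx\,dy}\longrightarrow\frac\pi2\qquad(\Lambda\to\infty).$$

The limit holds because the two kernels have integrals $\pi$ and 2 over the line.

Take $\Lambda$ large and approximate $\nu$ by a law with finite rational support. Multiplying $\theta$ by a large integer preserves the ratio and makes $\chi(\infty)=\mathrm E[1/\theta]$ arbitrarily small.

Define $f$ by $f(\chi(s))=w(s)$, so that $\int_0^{\chi(\infty)}f=\int_0^\infty w^2$. We can now fix $\nu$ and rationals $K>K_0$ and $T<\chi(\infty)$ with

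$$P:=\int_0^Te^{-\alpha x}f(x)\,dx>(1-\eta/2)\rho K.\tag{3}$$

*Step 2: Known rates.* Give customer $j$ the rate $N\theta_j$, with the $\theta_j$ i.i.d. from $\nu$. For every $\psi$, the undiscounted cost of the $c\mu$ rule is

$$N^{-2}\sum_{i\le j}\frac1{\max(\theta_i,\theta_j)}.\tag{4}$$

This bounds $J^*$ for all $\alpha\ge0$. It converges in probability to $K_0<K$ as $N\to\infty$.

*Step 3: Blind policies.* The numbers of attempts $S_j$ that the customers require are i.i.d. mixtures of geometric variables. Their hazard $h(a)=\mathbb P(S=a\mid S\ge a)$ is nonincreasing.

Let $F_u$ count departures in the first $u$ periods. Let $\hat F_u$ be the sum of the hazards of the attempts made in those periods. Then $F_u-\hat F_u$ is a martingale, and

$$\mathrm E(F_u-\hat F_u)^2\le\mathrm E\hat F_u=\mathrm EF_u\le N.$$

Fix integers $q\ge1$ and $u\le N\,\mathrm E(S\wedge q)$, and put $Z_j=\sum_{a\le S_j\wedge q}(h(a)-h(q))$. Monotonicity of $h$ gives the pathwise bound $\hat F_u\le h(q)u+\sum_jZ_j$. Moreover,

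$$\mathrm EZ_j=\mathbb P(S\le q)-h(q)\,\mathrm E(S\wedge q),\qquad \mathrm EZ_j^2\le\mathrm E\Big(\sum_{a\le S}h(a)\Big)^2\le2 .$$

The last inequality is the martingale bound for a single customer. Hence

$$F_u-N\,\mathbb P(S\le q)\le(F_u-\hat F_u)+\sum_j(Z_j-\mathrm EZ_j).$$

The $Z_j$ are independent and $W^P_u=1-F_u/N$, so

$$\mathrm E\big(\mathbb P(S>q)-W^P_u\big)^+\le3/\sqrt N.\tag{5}$$

Now fix $N$ and let $\psi$ be large. For $t<\psi T$, define $s_t$ by $\chi(s_t)=(t+N)/\psi$, and put $q_t=\lceil\psi s_t/N\rceil$. The $s_t$ are uniformly bounded because $T<\chi(\infty)$. We have

$$N\,\mathrm E(S\wedge q_t)=\psi\,\mathrm E\frac{1-(1-N\theta/\psi)^{q_t}}{\theta}\ge\psi\chi(s_t)=t+N,$$

so (5) applies with $u=t+N$ and $q=q_t$. Also, $\mathbb P(S>q_t)-f((t+N)/\psi)\to0$ uniformly in $t$ as $\psi\to\infty$.

The weights in (2) sum to at most $T+1$. Summing (5) and passing to the Riemann integral gives

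$$\mathrm E(P-C)^+\le3(T+1)/\sqrt N+o(1)\qquad(\psi\to\infty),$$

uniformly over blind policies. By (3), $L\le\eta/2+(P-C)^+/(\rho K)$.

Choose $N$, and then $\psi_0$, so that (4) is at least $K$ with probability less than $\eta/8$, and $\mathrm EL<5\eta/8$ for all $\psi\ge\psi_0$.

*Step 4: Finite encoding.* Replace the law of the rate vector by one with dyadic probabilities, supported where (4) is below $K$, at total variation distance less than $\eta/8$. The new law is that of $\mu(z)$ for a uniform string $z$ of some length $\ell$.

Next multiply the rates of class $j$ by $1+j\zeta$, for a small rational $\zeta>0$. This separates the candidate rates of different classes and preserves (i). Geometric variables with parameters $p\le p'$ can be coupled to agree with probability $p/p'$. The law of $(S_j)$ therefore moves by at most $N^2\zeta$, whatever $\psi$ is.

Take $N^2\zeta<\eta/8$ and enlarge $\psi_0$ to exceed all rates. Since $L\in[0,1]$ is a function of $(S_j)$ and the policy's coins, (ii) follows. ∎

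### A.2. Proof of Proposition 1

Let $G=\max_z\sum_j1/\mu_j(z)$. Choose an integer $A\ge\max\{2,\psi_0,N,2\ell(2+G)/(\eta K)\}$, and set

$$\gamma=\Big\lceil\frac{A(T+1)}\eta\Big\rceil,\qquad \kappa=\frac{\eta K}{4\ell M(2\ell M+G)}.$$

We count each period as $1/\psi$ units of time.

*(i)* Let $v=\sum_{j\in I}a_j$ with $|I|\le k$. The policy has three stages.

1. For each $i\le\ell$ and $j\in I$, alternate between the two customers of pair $(i,j)$ until one leaves. Record its label as $\hat y_{ij}$.
2. Put $\hat z_i=\sum_{j\in I}\hat y_{ij}$, and serve the primary customers in the $c\mu(\hat z)$ order.
3. Serve the remaining signal customers.

Each reading takes expected time at most $2/H$. It is wrong only if the slow customer requires no more attempts than the fast one. This has probability at most $(\psi/H)(1/\psi)=1/H$. Stage 1 therefore takes expected time at most $2\ell/A$, and $\mathbb P(\hat z\ne z)\le\ell/A$.

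The primary customers have total holding cost rate 1. In stage 2 they cost at most $K$ if $\hat z=z$, and at most $G$ otherwise. Their total expected cost is thus at most $K+\ell(2+G)/A\le(1+\eta/2)K$.

The system empties in expected time at most $2\ell M+G$. The signal customers therefore cost at most $2\ell M\kappa(2\ell M+G)=\eta K/2$.

*(ii)* Put $D=\gamma k$. Generate outcomes from independent uniform variables $U_t$, with an attempt at rate $\mu$ succeeding when $U_t\le\mu/\psi$. Call a period *active* if $U_t\le H/\psi$. In any other period, the attempt fails in every scenario.

The variable $L$ depends on at most $\psi T+N\le\psi(T+1)$ initial periods. The expected number of active periods among these is at most $H(T+1)\le\eta D$. So the event $\mathcal E$ that at most $D$ are active has probability at least $1-\eta$. This event is independent of $r$.

Fix the policy's coins and a sequence $(U_t)$ in $\mathcal E$. Then $L$ is computed by a decision tree that first reads $z$ and then adaptively reads at most $D$ bits $y_{ij}$, at most one per active period.

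First let $r$ be uniform on the whole space. The vector $v$ lies outside the span of any $D$ of the $a_j$, and the $r_i$ are independent. Hence $z$ is uniform and independent of any fixed collection of at most $D$ bits $y_{ij}$.

A leaf of the tree specifies a value of $z$ and values of such a collection. Its probability is therefore unchanged if $y$ is generated from an independent copy of $r$. In that experiment the primary customers are served by a blind policy: it simulates the signal customers and idles during their service. Lemma 1 gives $\mathrm E[L;\mathcal E]\le\eta$.

Now let $r$ be uniform on a $\zeta$-biased multiset, with $\zeta=\eta2^{-\ell-D}$. The values of $r$ reaching a leaf form an affine subspace or the empty set. The indicator of an affine subspace has Fourier coefficients whose absolute values sum to 1. Each leaf probability thus changes by at most $\zeta$.

There are at most $2^{\ell+D}$ leaves, so $\mathrm E[L;\mathcal E]\le2\eta$ and $\mathrm EL\le3\eta$. ∎

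### A.3. Proofs of Theorem 1 and Corollary 1

We use two published results.

* For every constant $\gamma\ge1$, consider distinguishing whether $v\in\mathbb F_2^d$ is a sum of at most $k$ of the vectors $a_1,\dots,a_M$, or is not a sum of at most $\gamma k$ of them. This is the parity-check form of the gap nearest codeword problem. It is NP-hard (Arora et al. 1997) and W[1]-hard with parameter $k$ (Bhattacharyya et al. 2021, Theorem 5.1 of the arXiv version). We may assume $k\le M$.
* A $\zeta$-biased multiset in $\mathbb F_2^m$ can be listed deterministically in time polynomial in $m/\zeta$ (Naor and Naor 1993, Alon et al. 1992).

We first pass from $L$ to percentiles. With probability at least $1-\epsilon$ over the scenario, $\mathrm E[C\mid r]\le J^\sigma\le Y^\sigma$. In those scenarios, $\mathrm E[L\mid r]\ge1-Y^\sigma/(\rho K)$. Since $L\ge0$,

$$Y^\sigma\ge\rho K\Big(1-\frac{\mathrm EL}{1-\epsilon}\Big).\tag{6}$$

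Choose a rational $\eta>0$ with

$$\rho\Big(1-\frac{4\eta}{1-\epsilon}\Big)>(\rho-\delta)(1+\eta),\tag{7}$$

and put $K'=(1+\eta)K$ and $\psi=2H$. The primary block and $A,\gamma$ are now constants.

By Proposition 1, a yes-instance of the decoding problem gives $Y\le K'$. By Proposition 1, (6) and (7), a no-instance gives $Y>(\rho-\delta)K'$.

For (i), take $r$ uniform on the whole space, which is 0-biased. A polynomial-size circuit maps $r$ to its scenario.

For (ii), list the scenarios of an $\eta2^{-\ell-\gamma k}$-biased multiset. This takes time $2^{O(k)}\mathrm{poly}(M,d)$. A polynomial-time algorithm for the queueing problem would thus give a fixed-parameter algorithm for decoding.

For Corollary 1, run the controller on the same instances. On a yes-instance, $Y^\sigma\le(\rho-\delta)K'$, so (6) and (7) force $\mathrm EL>4\eta$. On a no-instance, $\mathrm EL\le3\eta$. A constant number of simulations, each lasting $O(k)$ periods, separates the two cases with probability at least $2/3$. ∎

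### A.4. Proofs of Theorem 2 and Remark 1

Choose $\eta$ by (7). Use the construction with $d=M=k=1$, $a_1=v=1$ and uniform $r$. Proposition 1(i) gives $Y\le(1+\eta)K$.

That policy is a function of the queue lengths and the belief when started from a prior with full support. The belief records the failed attempts on each signal customer, and the surviving signal customers record $\hat z$.

*(i)* We use the usual argument for deteriorating bandits (see Gittins et al. 2011). Fix $b$, and give the $a$th attempt on customer $j$ the index

$$I_j(a)=c_j\,\mathbb P_b(S_j=a\mid S_j\ge a).$$

This is the E$c\mu$ index divided by $\psi$. It is constant in $a$ if $b_j$ is a point mass, and strictly decreasing otherwise.

A customer $j$ who leaves in period $t$ costs $c_jg(t)$, where $g(t)=\sum_{u\le t}\beta^u/(\psi+\alpha)$ is strictly increasing. Conditioning on the history gives

$$V^\sigma(b)=\mathrm E_b\sum_tg(t)\,I_{(t)},$$

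where $I_{(t)}$ is the index of the attempt made in period $t$.

Given $(S_j)$, every policy makes the same attempts, in some order. By rearrangement, the sum is minimal exactly when their indices are nonincreasing. This is equivalent to following E$c\mu$. Every vector $(S_j)$ has positive probability under $b$, which proves (i).

*(ii)* Let $\sigma$ be an E$c\mu$ policy started from $b$. Define a blind policy $\bar\sigma$ that uses the same indices on the primary customers. It breaks ties in a fixed order, placing classes with point-mass beliefs last. Couple the two policies through $(S_j)$.

At a given index value, each class with a nondegenerate belief has at most one attempt. At most one point-mass primary class has that value, because no two primary classes share a rate. Under $\bar\sigma$, an attempt is therefore preceded only by:

* primary attempts of larger index;
* earlier attempts on the same customer;
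* at most $N$ other attempts.

The first two groups also precede it under $\sigma$. Hence $W^P_{t+N}$ under $\bar\sigma$ is at most $W^P_t$ under $\sigma$.

It follows that $J^\sigma\ge\mathrm E[C\mid r]$ in every scenario, with $C$ computed under $\bar\sigma$. This persists under mixing, and a mixture of blind policies is blind. The derivation of (6) and Lemma 1 give $Y^\sigma\ge\rho K(1-\eta/(1-\epsilon))$. Now apply (7).

*Remark 1.* Construct the example with $\delta/2$ and $\epsilon'=(1+\epsilon)/2$. Let $B'$ be independent and uniform on $\mathcal B$, and put $p=\min\{\epsilon,(1-\epsilon)/2\}$. Replace $B$ by $B'$ with probability $p$, and by $(1-\zeta)B+\zeta B'$ otherwise. The new law has a positive density.

By (1), $V^\sigma((1-\zeta)B+\zeta B')\ge(1-\zeta)^nV^\sigma(B)$. So the new percentile at level $\epsilon$ is at least $(1-\zeta)^n$ times the old percentile at level $\epsilon'$.

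With probability at least $1-\epsilon$, the decoding policy has non-robust cost at most $(1+\eta)K+O(\zeta)$. This is uniform in $\psi$, because every $J^\sigma(\mu)$ is at most $(\sum_ic_i)(\sum_i1/\mu_i)$. Take $\zeta$ small. ∎

### A.5. Proof of Lemma 2

By rescaling $s$, assume $s_0=1$. Write $U=w-\lambda$ and $I=\int_0^1U$. Then

$$\int_0^1(w^2-\rho\lambda w)=\int_0^1U^2+(2-\rho)\lambda I-(\rho-1)\lambda^2\le\int_0^1U^2+\frac{(2-\rho)^2}{4(\rho-1)}I^2 .$$

The last coefficient is less than $1/12$. It therefore suffices to prove

$$\Delta:=\rho K_m-\int_0^1U^2\ge I^2/12.$$

Put $u(x)=e^{x/2}U(e^x)$ and $a(\omega)=\sum_jm_j\theta_j^{-1/2+i\omega}$. The Fourier transform of $u$ is $\hat u(\omega)=\Gamma(\tfrac12-i\omega)a(\omega)$. Thus $|\hat u|^2=\pi|a|^2/\cosh(\pi\omega)$.

We also have $1/\max(\theta,\theta')=(\theta\theta')^{-1/2}e^{-|\ln\theta-\ln\theta'|/2}$, and the transform of $e^{-|x|/2}$ is $4/(1+4\omega^2)$. Hence

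$$\rho K_m=\frac1{2\pi}\int\frac{\pi|a|^2}{1+4\omega^2}\,d\omega=\frac1{2\pi}\int|\hat u|^2\,\frac{\cosh(\pi\omega)}{1+4\omega^2}\,d\omega .$$

Comparing Taylor coefficients gives $\cosh(\pi\omega)\ge(1+4\omega^2)(1+\tfrac{16}{25}\omega^2)$. By Plancherel's theorem,

$$\rho K_m\ge\int_{\mathbb R}\big(u^2+\tfrac{16}{25}u'^2\big).$$

Now $\int_0^1U^2=\int_{-\infty}^0u^2$. On $(0,\infty)$, use $u^2+\frac{16}{25}u'^2\ge-\frac45(u^2)'$. With $q=(\int_{-\infty}^0u'^2)^{1/2}$, we obtain

$$\Delta\ge\tfrac45u(0)^2+\tfrac{16}{25}q^2 .$$

Integration by parts and Cauchy–Schwarz give

$$I=\int_{-\infty}^0ue^{x/2}dx=2u(0)-2\int_{-\infty}^0u'e^{x/2}dx\le2u(0)+2q .$$

A second application of Cauchy–Schwarz yields $I^2\le(5+\frac{25}4)\Delta\le12\Delta$. ∎

### A.6. Proof of Theorem 3

Index the individual customers by $j$. Put $\theta_j=c_j\mu_j$, numbered in nonincreasing order. By uniformization, both costs equal their continuous-time counterparts. We may assume $\alpha>0$, since $\alpha=0$ follows by monotone convergence.

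*Step 1: A curve for PS.* In continuous time, PS gives customer $j$ the share $c_j/W$ of the server. Write this customer's service requirement as $c_j\xi_j$, where the $\xi_j$ are independent exponentials with rates $\theta_j$. The departure time is then $C_j=\sum_ic_i(\xi_i\wedge\xi_j)$. Define

$$\tau_j(s)=-\frac1\alpha\ln\mathrm Ee^{-\alpha c_j(\xi_j\wedge s)},\qquad \tau=\sum_j\tau_j,\qquad d_j=\tau_j(\infty)=\frac1\alpha\ln\Big(1+\frac{\alpha c_j}{\theta_j}\Big).$$

Note that $\theta_jd_j<c_j$. Differentiation gives

$$\tau_j'(s)=\frac{c_je^{-\theta_js}}{\mathrm Ee^{\alpha c_j(s-\xi_j)^+}} .$$

So $e^{\theta_js}\tau_j'(s)$ decreases from $c_j$. Its average on $[0,s]$ under the weight $e^{-\theta_jx}dx$ is at least its average on $[0,\infty)$. Therefore

$$\tau_j'(s)\le c_je^{-\theta_js},\qquad \tau_j(s)\ge d_j(1-e^{-\theta_js}).\tag{8}$$

Conditioning on $\xi_j$ gives $c_j\mathrm Ee^{-\alpha C_j}=\int_0^\infty\theta_j\tau_j'e^{-\alpha\tau}ds$. Define a nonincreasing function $f$ by

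$$f(\tau(s))=\sum_j\big(c_j-\theta_j\tau_j(s)\big),$$

extended continuously by a constant after $\tau(\infty)$. Integration by parts gives

$$J^{\rm PS}=\frac1\alpha\sum_jc_j\big(1-\mathrm Ee^{-\alpha C_j}\big)=\int_0^\infty e^{-\alpha t}f(t)\,dt .$$

*Step 2: A curve for $c\mu$.* Let $g$ start at $\sum_jc_j$, have slope $-\theta_j$ on consecutive intervals of lengths $d_j$, and then stay constant. We have

$$e^{-\alpha d_j}=\frac{\mu_j}{\mu_j+\alpha},\qquad \frac{\theta_j(1-e^{-\alpha d_j})}{\alpha}=c_je^{-\alpha d_j}.$$

The $j$th interval therefore contributes $c_j\prod_{i\le j}\mu_i/(\mu_i+\alpha)$ to $-\int e^{-\alpha t}dg$. This is $c_j$ times the expected discount factor at the departure of $j$ under the $c\mu$ rule. Hence $J^*=\int_0^\infty e^{-\alpha t}g(t)\,dt$.

*Step 3: Comparison.* Fix $T>0$. Let $m_j\le\theta_jd_j$ be the decrease of $g$ on the part of its $j$th interval before $T$. Put $\lambda=g(T)=\sum_j(c_j-m_j)>0$. In the notation of Lemma 2,

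$$\int_0^Tg=K_m+\lambda T.$$

By (8), $f(\tau(s))\le w(s)$ and $\tau'(s)\le w(s)$. With $\chi(s)=\int_0^sw$, it follows that $\chi\ge\tau$ and $f(\chi(s))\le w(s)$.

Choose $s_0$ with $\chi(s_0)=T$. Lemma 2 gives

$$\int_0^Tf=\int_0^{s_0}f(\chi(s))\,w(s)\,ds\le\int_0^{s_0}w^2\le\rho\int_0^Tg .$$

Integrating over $T$ against $\alpha e^{-\alpha T}$ proves $J^{\rm PS}\le\rho J^*$.

By (1), $V^{\rm PS}(b)\le\rho V^\sigma(b)$ for every $b$ and $\sigma$. Taking quantiles and then the infimum over $\sigma$ gives $Y^{\rm PS}\le\rho Y$. ∎

### A.7. Proof of Theorem 4

Let $\rho\ge2$ now be any constant, and choose $\eta$ by (7). Define $C$ and $L$ by (2), without the shift by $N$. We replace both blocks of the construction.

*Primary block.* Put $\mu_0=1+\alpha$ and $T=\eta/(2\mu_0)$. Take $N=2^\ell\ge16\rho/\eta^2$ and $\psi_0>N^2\mu_0$. The string $z$ names one slow customer, of rate $\mu_0$. All others have rate $N^2\mu_0$. Serving the slow customer last costs at most $K:=2/(N\mu_0)$.

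Under a blind policy, the slow customer is uniform among the unstarted customers until it is started. So more than $(1-\eta/2)N$ customers precede it with probability at most $\eta/2$. It requires fewer than $\psi T$ attempts with probability at most $\mu_0T=\eta/2$.

Outside these two events, $W^P_t\ge\eta/2$ for all $t<\psi T$. For such $t$, we also have $\beta^t\psi/(\psi+\alpha)\ge1/2$. Hence $C\ge\eta T/4\ge\rho K$ outside these events, and so $\mathrm EL\le\eta$.

*Signal block.* Use one customer for each $(i,j)$, with rate $H$ if $y_{ij}=0$ and rate $H^3$ if $y_{ij}=1$. Choose $A$ and $\kappa$ as in A.2, with $H=Ak$ and $\psi>H^3$.

To read a bit, serve its customer and report 1 if it leaves within $\psi/H^2$ periods. This takes expected time at most $1/H$. It errs with probability at most $1/H$, by a union bound when $y_{ij}=0$ and Markov's inequality when $y_{ij}=1$. The proof of Proposition 1(i) therefore applies.

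For a no-instance, take $\gamma=\lceil2(A(T+1)+1)/\eta\rceil$ and $D=\gamma k$. Call a signal customer *new* when it is started if its linear form $y_{ij}$ is outside the span of the forms of previously started signal customers. Run the system for $\lceil\psi T\rceil$ periods, but abort at the $D$th new start. Put $\bar L=1$ on an aborted run and $\bar L=L$ otherwise.

Let $r$ be uniform. The forms $z_1,\dots,z_\ell$ and the at most $D$ new forms are linearly independent. Each new customer thus has rate $H$ with conditional probability $1/2$.

The expected number of rate-$H$ departures is at most $H(T+1)$, and at most one started customer has not departed. So the expected number of new starts is at most $2(H(T+1)+1)\le\eta D$. The run therefore aborts with probability at most $\eta$.

With the coins and $(U_t)$ fixed, $\bar L$ is computed by a tree that reads $z$ and at most $D$ bits. Every other bit it needs is a linear combination of bits already read.

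The independence argument of A.2 bounds the contribution of unaborted runs to $\mathrm E\bar L$ by $\eta$. Its Fourier argument adds at most $\eta$ on the biased multiset. Hence $\mathrm EL\le\mathrm E\bar L\le3\eta$.

The proofs in A.3 now apply with $\psi=2H^3$, each simulation lasting $O(k^3)$ periods. Since $\rho$ was arbitrary, the theorem follows. ∎
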